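\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bell}{Bell}

\title{Three Additions per Entry: The Optimal Cost of Changing Order
in Permutation Equivariant Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation equivariant neural networks move information between tensors of
different orders using weight matrices that are linear combinations of set
partition diagrams. The algorithm of Pearce-Crump and Knottenbelt applies one
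diagram to an order-$k$ tensor in $O(n^k)$ time, but the number of diagrams grows
rapidly with the orders involved. In this work, we show that, for all fixed
$k>l$, an \emph{entire} weight matrix from order $k$ to order $l$ can be applied
with $(3+o(1))n^k$ arithmetic operations. Our algorithm places pieces of the
input on the edges of a graph of large girth and recovers their sums from its
cuts. We also prove that $3$ is the best possible constant: an explicit weight
matrix from order $k$ to order $k-1$ needs $(3-O(k2^{-k/4})-k^2/n)\,n^k$
operations in every arithmetic circuit, for every $n$. For layers that raise the
order, the best possible constant is $2$.
\end{abstract}

\section{Introduction}

Data that is indexed by the elements of a set, such as a graph or a hypergraph,
has no preferred ordering. Neural networks for such data are therefore often
built from layers that are equivariant to the symmetric group $S_n$
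\citep{zaheer,maron,pan}. When the layer spaces are tensor powers of $\R^n$, the
weight matrices $(\R^n)^{\otimes k}\to(\R^n)^{\otimes l}$ are the linear
combinations of matrices that are indexed by set partition diagrams
\citep{godfrey}.

\citet{pck} gave an algorithm that factors each diagram into contractions,
transfers and copies. For $S_n$, it reduces the cost of one diagram from
$O(n^{k+l})$ to $O(n^k)$. The exponent cannot be lowered when $k>l$, since every
entry of the input may affect the output. Hence any further improvement must come
from the factor in front of $n^k$, and for a whole weight matrix this factor is
large: at least $k!/(k-l)!$ diagrams cost about $n^k$ additions each. Sharing
partial sums between diagrams lowers it to $l+1$. One might expect to be unable
to go further, since for $l=k-1$ the input has to be summed along each of its $k$
axes, and two sums along different axes have at most one term in common.

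We show that the factor need not grow with the orders at all, and we determine
its best possible value. Our first result is an algorithm that applies any weight
matrix from order $k$ to order $l<k$ with $(3+o(1))n^k$ operations, and any
weight matrix from order $l$ to order $k$ with $(2+o(1))n^k$ operations, as
$n\to\infty$. Our second result is that neither constant can be replaced by a
smaller one. This lower bound is unconditional, it holds however large $n$ is,
and it places no restriction on the depth of the circuit or on the size of its
constants. For example, the optimal factor for layers from order $100$ to order
$99$ lies between $2.999$ and $3$. We stress that our algorithm needs $n$ to be
extremely large before it gives a saving; its purpose is to identify the limit of
what is possible.

Section~\ref{related} describes earlier work, and Section~\ref{background} fixes
the model of computation. In Section~\ref{axis}, we use graphs of large girth to
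sum a tensor along all of its axes at once. This leads to the multiplication
algorithm of Section~\ref{algorithm}. We prove the lower bound in
Section~\ref{lower}, and list the cases that remain open in
Section~\ref{conclusion}.

\section{Related Work}\label{related}

The evaluation of a single diagram by summing, transferring and broadcasting
appears in \citet{pan} and \citet{godfrey}, and \citet{pck} obtained it, together
with versions for three other groups, from monoidal categories. The sharing of
partial sums is standard for data cubes \citep{gray} and, under the name of
dimension trees, for tensor decompositions; see \citet{ma}, where two passes over
a tensor give its contractions to one index and three passes give its
contractions to two. These methods never subtract. Cancellation is known to help
for other linear maps \citep{jukna,boyar}, and \citet{openai} recently showed
that the axis-by-axis method for applying a Kronecker power is not optimal. Our
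algorithm is in the same spirit, but uses a different construction, and we know
of no earlier bound for these layers whose cost per entry is independent of the
orders. Graphs of large girth were used by \citet{fan} to build hash functions
with about two gates per input, and the device of letting one index select which
other index is ignored is reminiscent of the protocols of \citet{pudlak}.

Only linear lower bounds are known for explicit linear maps in unrestricted
circuits. We use two established tools from this area: transposition
\citep{bcs,jukna}, and the reading of output gates as the edges of a graph in
which short cycles would force small linear dependencies \citep{sergeev}. By
itself, such a girth argument needs the smallest dependency to grow with the size
of the matrix. Our matrices have dependencies of size $2^k$ for all large $n$.
The main new ingredient in our lower bound, Proposition~\ref{colourprop}, is a
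cutting argument that removes all dependence on $n$.

\section{Background}\label{background}

We recall the weight matrices, define their cost, and then find what can be
achieved without subtraction. We write $[n]$ for $\{1,\dots,n\}$, and we assume
that $k>l\ge1$ unless we say otherwise.

\subsection{Equivariant Weight Matrices}

We view $v\in(\R^n)^{\otimes k}$ as an array that is indexed by $[n]^k$. A
$(k,l)$--partition diagram is a set partition $\pi$ of $l$ top vertices and $k$
bottom vertices. Its matrix $D_\pi$ has a $1$ in position
$(I,J)\in[n]^l\times[n]^k$ if the labelling of the top vertices by $I$ and the
bottom vertices by $J$ is constant on each block of $\pi$, and a $0$ otherwise.
The $S_n$-equivariant weight matrices from order $k$ to order $l$ are precisely
\begin{equation}\label{weights}
W=\sum_\pi\lambda_\pi D_\pi,\qquad\lambda_\pi\in\R
\end{equation}
\citep{godfrey}. The number of terms is the Bell number $\Bell(k+l)$. The weight
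matrices from order $l$ to order $k$ are the transposes of these.

\begin{definition}
For an array $v$ and a set $T$ of its axes, $\Sigma_Tv$ is the array obtained by
summing $v$ over the axes in $T$. We call $\Sigma_iv=\Sigma_{\{i\}}v$ an
\textbf{axis sum}. For $S\subseteq[k]$, the \textbf{marginal} of
$v\in(\R^n)^{\otimes k}$ on $S$ is $M_Sv=\Sigma_{[k]\setminus S}\,v$.
\end{definition}

\begin{example}\label{hardexample}
If $|S|=l$, then $M_S$ is the matrix of the diagram that joins the bottom
vertices in $S$ to the top row without crossings, and leaves the others isolated.
Hence
\[
W_{k,l}=\sum_{S\subseteq[k],\ |S|=l}M_S
\]
is an equivariant weight matrix. For instance,
$(W_{3,2}\,v)_{a,b}=\sum_j(v_{j,a,b}+v_{a,j,b}+v_{a,b,j})$.
\end{example}

\subsection{Arithmetic Circuits}

\begin{definition}
The \textbf{cost} $C(W)$ of a matrix $W$ is the least number of operations
$+,-,\times,\div$ in a straight-line program, with arbitrary real constants, that
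computes $Wv$ from $v$. Copying and changes of sign are free. We write
$C_{k,l}(n)$ for the largest cost of an $S_n$-equivariant weight matrix from
order $k$ to order $l$, and similarly $C_{l,k}(n)$.
\end{definition}

As in \citet{pck}, we do not charge for memory operations. The definition allows
the program to depend on the weights in any way, but our algorithm will treat
them as inputs.

\begin{definition}
A \textbf{linear circuit} is a sequence of \textbf{nodes}, each of which is an
input or a \textbf{gate}. A gate computes $\lambda a+\mu b$, where $a,b$ are
earlier nodes and $\lambda,\mu\in\R$. Every output must be a scalar multiple of a
node. The circuit is \textbf{subtraction-free} if all of these scalars are
non-negative.
\end{definition}

The following facts are standard \citep[Chapter 13]{bcs}.

\begin{lemma}\label{standard}
Let $W$ be a $P\times N$ matrix.
\begin{enumerate}
\item $W$ has a linear circuit with at most $C(W)$ gates.
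\item Suppose that $W$ has a linear circuit with $s$ gates in which every input
has a path to an output. Then reversing the wires, and keeping their scalars,
gives a linear circuit for $W^\top$ with at most $s-N+P$ gates.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, differentiate the program at a point where no denominator
vanishes. For the second, discard the gates with no path to an output. If $s'$
gates remain, then $2s'+P$ wires leave the $s'+N$ nodes. After reversal, a node
with $t\ge1$ outgoing wires becomes a sum of $t$ terms, which takes $t-1$ gates.
\end{proof}

\subsection{Computing without Subtraction}

Every $l$-element subset of $[k]$ omits an element of $[l+1]$. Hence all of the
marginals of order $l$ can be found from $\Sigma_1v,\dots,\Sigma_{l+1}v$, using
$(l+1+o(1))n^k$ additions in total. No other arrangement of sums and copies does
better.

\begin{proposition}\label{monotone}
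A subtraction-free circuit that computes $M_Sv$ for all $S$ of size $l$ has at
least $(l+1)n^k-\binom kl n^l$ gates.
\end{proposition}

\begin{proof}
The reversed circuit computes $\sum_S\xi_S(x_S)$ for each $x\in[n]^k$, from
inputs $\xi_S(y)$ with $y\in[n]^l$. Delete the wires whose scalar is zero. Since
nothing cancels, a node with a path to the output $x$ involves only inputs of the
form $\xi_S(x_S)$. Call it \emph{private} to $x$ if the sets $S$ that it involves
cover $[k]$. The output node is private, no input is private, and no node is
private to two tuples.

Suppose that $p$ gates are private to $x$. All but one of them feed another, so
at most $p+1$ wires enter them from other nodes. For each of these other nodes,
choose an element of $[k]$ that its sets do not cover. If $p+1\le l$, then some
$S$ contains all of the chosen elements, and $\xi_S(x_S)$ cannot reach the
output. Hence $p\ge l$. The reversed circuit therefore has at least $ln^k$ gates,
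and Lemma~\ref{standard} gives the result.
\end{proof}

\section{Axis Sums from Graphs of Large Girth}\label{axis}

In this section, we show that subtraction makes it possible to find all of the
axis sums of an array for the price of three.

\begin{theorem}\label{axisthm}
Let $p\ge2$ and $\Delta\ge3$ be integers, and let $\log_2n\ge\Delta^{4p}$. Then
all $p$ axis sums of an array that is indexed by $[n]^p$ can be computed with at
most $(3+12p/\Delta)n^p$ additions and subtractions.
\end{theorem}

We will treat pieces of the array as flows along the edges of a graph. The flow
along an edge is determined by the net flows out of the vertices on one side of a
cut, together with the flows along the other edges of that cut. Large girth
provides many cuts through each edge, one for each axis, while large degree makes
any work that is done at the vertices negligible.

\subsection{Cuts through an Edge}

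Let $G$ be a graph with edge set $E$, minimum degree at least $2$, and girth at
least $2p$. Orient its edges arbitrarily.

\begin{definition}
For $e\in E$ and $i\in[p]$, let $U_{e,i}$ be the set of vertices whose distance
from the tail of $e$ in $G-e$ is at most $i-1$. The \textbf{$i$-th frontier}
$T_{e,i}$ of $e$ is the set of edges, other than $e$, that have exactly one end
in $U_{e,i}$.
\end{definition}

\begin{lemma}\label{cuts}
The following statements hold.
\begin{enumerate}
\item The head of $e$ is not in $U_{e,i}$.
\item The frontiers $T_{e,1},\dots,T_{e,p}$ are pairwise disjoint.
\item For each vertex $u$, there is a set $P_u$ of at most $4p$ edges that meets
$T_{e,i}$ whenever $u\in U_{e,i}$. In particular, every frontier is non-empty.
\end{enumerate}
\end{lemma}

\begin{proof}
If the first statement failed, then $e$ would lie on a cycle of length at most
$p$. The second holds because the ends of an edge in $T_{e,i}$ have distances
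$i-1$ and $i$ from the tail of $e$ in $G-e$.

For the third, let $P_u$ consist of the edges of two non-backtracking walks of
length $2p-1$ that start from $u$ along different edges. By the girth condition,
$U_{e,i}$ induces a tree of diameter at most $2p-2$. If $u\in U_{e,i}$, then both
walks leave this tree. Paths in a tree are unique, so they first leave it along
different edges. One of these is not $e$, and so it lies in $T_{e,i}$.
\end{proof}

\subsection{Arrays as Flows}

Now let $G$ be $\Delta$-regular, with $m$ edges and hence $2m/\Delta$ vertices.
Put $q=m\Delta$ and $Q=q^m$. Suppose that each edge $e$ carries an array $v_e$
that is indexed by $[q]^E$. Thus each array has $Q$ entries, and its \emph{axes}
are also labelled by the edges of $G$. For each vertex $u$, define
\[
z_u=\sum_{e\text{ out of }u}v_e-\sum_{e\text{ into }u}v_e .
\]
Fix $e$ and $i$, and write $U=U_{e,i}$ and $T=T_{e,i}$. In $\sum_{u\in U}z_u$,
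the edges with both ends in $U$ cancel. By Lemma~\ref{cuts}, what remains is
$v_e+\sum_{f\in T}s_fv_f$, where $s_f=1$ if $f$ points out of $U$ and $s_f=-1$
otherwise. Applying $\Sigma_T$ gives
\begin{equation}\label{flow}
\Sigma_Tv_e=\sum_{u\in U}\Sigma_Tz_u-\sum_{f\in T}s_f\,\Sigma_Tv_f .
\end{equation}
Whenever $v_f$ appears on the right, it is summed over a set of axes that
contains $f$. Hence only one axis sum of $v_f$ is ever needed, namely
$\Sigma_fv_f$.

\begin{example}
Let $G$ be a directed cycle of length $2p$, in which edge $j$ goes from vertex
$j$ to vertex $j+1$. Then $z_j=v_j-v_{j-1}$ and $T_{j,i}=\{j-i\}$, so
\eqref{flow} is the telescoping identity
\[
\Sigma_{j-i}v_j=\Sigma_{j-i}(z_j+z_{j-1}+\dots+z_{j-i+1})+\Sigma_{j-i}v_{j-i}.
\]
Nothing is saved here, since there are as many vertices as edges. A saving
appears when $\Delta$ is much larger than $p$.
\end{example}

\begin{proposition}\label{gadget}
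The arrays $\Sigma_{T_{e,i}}v_e$, for all $e\in E$ and $i\in[p]$, can be computed
with at most $(3+10p/\Delta)\,mQ$ additions and subtractions.
\end{proposition}

\begin{proof}
\textbf{Step 1:} Compute every $z_u$. Each edge has two ends, so this costs at
most $2mQ$.

\textbf{Step 2:} Compute $\Sigma_fv_f$ for every edge $f$. This costs at most
$mQ$.

\textbf{Step 3:} Compute $\Sigma_fz_u$ for every vertex $u$ and every $f\in P_u$.
This costs at most $4p(2m/\Delta)Q$.

\textbf{Step 4:} Evaluate \eqref{flow} for every pair $(e,i)$. Each $\Sigma_Tv_f$
is a further sum of an array from Step 2, and, by Lemma~\ref{cuts}, each
$\Sigma_Tz_u$ is a further sum of an array from Step 3. There are at most $2m$
such arrays. Each has $Q/q$ entries, and each entry is used once. The total cost
for the $pm$ pairs is at most $2pm^2Q/q=(2p/\Delta)mQ$.
\end{proof}

\subsection{From Flows to Tensors}

\begin{proof}[Proof of Theorem~\ref{axisthm}]
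By a theorem of \citet{erdos}, for all $\Delta,\gamma\ge3$ there is a
$\Delta$-regular graph of girth at least $\gamma$ with at most
$4\sum_{j=0}^{\gamma-2}(\Delta-1)^j\le4\Delta^{\gamma-2}$ vertices. Taking
$\gamma=2p$, we can assume that $m\le\Delta^{2p}$. Since
$p\le q\le\Delta^{2p+1}$, we have
\begin{equation}\label{size}
\log_2(p\Delta mQ)\le(m+2)\log_2q\le\Delta^{4p}\le\log_2n .
\end{equation}

Let $n'$ be the largest multiple of $mQ$ that is at most $n$. Divide $[n']^p$
into cubes of side $Q$, arrange the cubes into groups of $m$, and assign one cube
from each group to each edge. Divide a cube that is assigned to $e$ into boxes
whose $i$-th side has length $q^{|T_{e,i}|}$. Since the frontiers of $e$ are
disjoint, the set $[q]^E$ is itself a disjoint union of boxes
$[q]^{T_{e,1}}\times\dots\times[q]^{T_{e,p}}$, one for each value of the
remaining coordinates. We can therefore lay out the cube as $Q^{p-1}$ arrays
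indexed by $[q]^E$, in such a way that $\Sigma_{T_{e,i}}$ sums every box along
its $i$-th axis.

Applying Proposition~\ref{gadget} $Q^{p-1}$ times to each group gives all axis
sums of all boxes, at a total cost of at most $(3+10p/\Delta)n^p$. Every side of
every box has length at least $q$. Hence, for each axis, it remains to add up at
most $n^p/q$ partial sums, together with the at most $pmQn^{p-1}$ entries that
lie outside $[n']^p$. By \eqref{size}, this costs at most $2n^p/\Delta$ for each
of the $p$ axes.
\end{proof}

\section{Algorithm for Applying an Entire Weight Matrix}\label{algorithm}

\begin{theorem}\label{upper}
Let $k>l\ge1$ and $\Delta\ge3$ be integers, and let
$\log_2n\ge\Delta^{4(l+1)}$. Then
\[
C_{k,l}(n)\le(3+\zeta)n^k\quad\text{and}\quad C_{l,k}(n)\le(2+\zeta)n^k,
\quad\text{where}\quad\zeta=\frac{12(l+1)}{\Delta}+\frac{4\Bell(k+l)}{n}.
\]
In particular, for fixed $k$ and $l$, we can let $\zeta\to0$ as $n\to\infty$.
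\end{theorem}

Call a diagram \textbf{expensive} if its $k$ bottom vertices lie in $k$ different
blocks. At most $l$ of these blocks meet the top row, so one of the first $l+1$
bottom vertices, say $i(\pi)$, is a block by itself. If $\pi'$ is the diagram
that is obtained by deleting this vertex, then $D_\pi=D_{\pi'}\Sigma_{i(\pi)}$.
This gives Algorithm 1, whose analysis proves Theorem~\ref{upper}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: LayerMult}$(\lambda,v)$

\smallskip
\textbf{Inputs:} the weights $\lambda_\pi$ in \eqref{weights}, and
$v\in(\R^n)^{\otimes k}$.
\begin{enumerate}
\item Compute $\Sigma_1v,\dots,\Sigma_{l+1}v$.
\item For each expensive $\pi$, set
$y_\pi\leftarrow D_{\pi'}(\Sigma_{i(\pi)}v)$. For every other $\pi$, set
$y_\pi\leftarrow D_\pi v$.
\item Set $y\leftarrow\sum_\pi\lambda_\pi y_\pi$.
\end{enumerate}
\textbf{Output:} $y=Wv$.
\end{minipage}}
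\end{center}

\paragraph{Implementation}
In Step 1, we apply Theorem~\ref{axisthm}, with $p=l+1$, once for each value of
the last $k-l-1$ indices. In Step 2, we sum and then copy, as in \citet{godfrey}
and \citet{pck}. If $\beta$ blocks of a diagram meet its bottom row, then its
matrix reads $n^\beta$ input entries. Each of them belongs to exactly one sum,
which is indexed by the labels of the blocks that meet both rows. Every output
entry is zero or a copy of one of these sums.

\paragraph{Time Complexity}
Step 1 costs at most $(3+12(l+1)/\Delta)n^k$. Every diagram that is applied in
Step 2 has $\beta\le k-1$, so this step costs at most $\Bell(k+l)n^{k-1}$. Step 3
costs at most $2\Bell(k+l)n^l$. This proves the bound on $C_{k,l}(n)$. To apply
$W^\top$, we reverse the circuit. By Lemma~\ref{standard}, the number of
additions and subtractions falls by at least $n^k-n^l$, while the number of
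multiplications by weights does not increase. This proves the bound on
$C_{l,k}(n)$. \qed

\begin{remark}\label{pairs}
When $l=2$, there is a simple variant that costs $(2+\frac2{k-1}+o(1))n^k$. Cut
$v$ along its first axis into equal slabs $v_2,\dots,v_k$, padding with zeros if
necessary. Compute $z=\sum_jv_j$, the arrays $\Sigma_jv_j$, and three axis sums
of $z$. Up to lower order terms, these cost $1-\frac1{k-1}$, $1$ and
$\frac3{k-1}$ additions per entry of $v$. For $i,j\ge2$, the marginal of $v$ on
$\{i,j\}$ equals that of $z$. The marginal on $\{1,j\}$ of a slab $v_i$ with
$i\ne j$ comes from $\Sigma_iv_i$, and that of $v_j$ is found by subtracting
these from that of $z$. Every expensive diagram factors through one of these
marginals of $v$.
\end{remark}

\begin{remark}
There is no such saving for $O(n)$, $Sp(n)$ or $SO(n)$. Let $k-l=2b>0$ and
$n>k+l$. The weight matrices are then spanned by Brauer diagrams \citep{pck},
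each of which factors through one of the $t=\binom kl(2b-1)!!$ contractions of
$b$ disjoint pairs of axes. These cost at most $n^{l+b}$ each, and the remaining
work is $O(n^l)$. Conversely, the sum of these contractions depends on
$N=(t-o(1))n^{l+b}$ inputs, so it costs at least $N-n^l$ by
Lemma~\ref{standard}. The optimal worst-case cost is therefore
$(t+o(1))n^{(k+l)/2}$.
\end{remark}

\section{Optimality of the Algorithm}\label{lower}

We now prove a lower bound for the matrix $W_{k,l}$ of Example~\ref{hardexample}.

\begin{theorem}\label{lowerthm}
Let $k>l\ge1$, and suppose that $\eta=216\,k\,2^{-(2l-k)/4}$ is at most $1$.
Then, for every $n$,
\[
C(W_{k,l})\ge\Big(3-\eta-\frac{k^2}n\Big)n^k\quad\text{and}\quad
C(W_{k,l}^\top)\ge\Big(2-\eta-\frac{k^2}n\Big)n^k .
\]
\end{theorem}

For any fixed $\alpha>1/2$, the quantity $\eta$ is exponentially small in $k$
throughout the range $\alpha k\le l<k$. Combining this with Theorem~\ref{upper},
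we obtain the following.

\begin{corollary}
We have
\[
\sup_{k>l}\ \limsup_{n\to\infty}\frac{C_{k,l}(n)}{n^k}=3\quad\text{and}\quad
\sup_{k>l}\ \limsup_{n\to\infty}\frac{C_{l,k}(n)}{n^k}=2 ,
\]
and the same is true with $\liminf$ in place of $\limsup$.
\end{corollary}

A circuit for $W_{k,l}^\top$ has about $n^k$ output gates, and we must show that
it has nearly as many other nodes. We regard the output gates as edges between
those other nodes, and prove that the resulting graph is close to a forest. We
first colour the outputs so that a linear dependency cannot use a colour only a
few times. We then cut the graph repeatedly, in such a way that each cut has few
edges but separates many colours into two parts.

For a family of vectors $(b_x)_{x\in F}$, a \textbf{relation} is a vector
$c\in\R^F$ with $\sum_xc_xb_x=0$, and its \textbf{size} is its number of non-zero
entries. We write $\nu(F)$ for the dimension of the space of relations.

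\subsection{Words and Their Colours}

Let $\Omega$ be the set of words of length $k$ over $[n]$ whose letters are
distinct. We write $y\preceq x$ if $y$ is obtained from $x$ by deleting letters.
The output of $W_{k,l}^\top$ at $x\in\Omega$ is the linear form
\[
f_x=\sum_{y\preceq x,\ |y|=l}\xi_y
\]
in the inputs $\xi_y$. Put $h=\lceil k/2\rceil$, $K=\binom kh$ and
$g=2^{(2l-k)/4}$.

\begin{definition}
A \textbf{colour} is a set $A_y=\{x\in\Omega: y\preceq x\}$, where $y$ is a word
of $h$ distinct letters. For $F\subseteq\Omega$, we write $\kappa(F)$ for the
number of words $y$ such that $A_y$ meets $F$.
\end{definition}

\begin{lemma}\label{colours}
The following statements hold.
\begin{enumerate}
\item $\kappa(F\cup F')\le\kappa(F)+\kappa(F')$ and $\kappa(F)\le K|F|$.
\item If $F$ is contained in a colour, then $\kappa(F)\ge|F|/K$.
\item The support of a relation among the $f_x$ meets each colour in either no
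words or at least $g$ words. In particular, every non-zero relation has size at
least $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement holds because each word has $K$ subwords of length $h$. For
the second, let $F\subseteq A_y$. Since $k-h\le h$, each $x\in F$ has a subword
$y'$ of length $h$ that contains all of the letters of $x$ that are not in $y$.
The word $x$ is determined by $y'$ and by the positions that $y$ occupies in $x$,
so each $y'$ arises at most $K$ times.

For the third, let $c$ be a relation, so that $\sum_{x\succeq y}c_x=0$ whenever
$|y|=l$. The same holds when $|y|=j<l$, because each $x\succeq y$ has exactly
$\binom{k-j}{l-j}$ subwords of length $l$ that contain $y$. For a set $L$ of
letters, let $x|_L$ be the word formed by deleting from $x$ the letters outside
$L$, and group the words in the support of $c$ into \emph{$L$-classes} according
to $x|_L$. For a word $y$ over $L$, we have $y\preceq x$ if and only if
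$y\preceq x|_L$. Hence, if $|L|\le l$, downward induction on $|y|$ shows that
$\sum_{x|_L=y}c_x=0$, and so no $L$-class is a single word.

Suppose that the support meets $A_y$ in a non-empty set $Z$. Then $Z$ is an
$L$-class, where $L$ is the set of letters of $y$. Any two different words differ
in the presence of one letter or in the order of two letters. Hence a class with
at least two words can be split by adding at most two letters to $L$, and we can
pass to a part of at most half its size. After at most $\log_2|Z|$ such steps, we
reach a single word. Therefore $h+2\log_2|Z|\ge l+1$, which gives $|Z|\ge g$.
\end{proof}

\subsection{Vectors with Two Non-Zero Coordinates}

From now on, we assume that $\eta\le1$, so that $432\le216k\le g\le2^{k/4}$. Put
$\eps=\eta/3=72k/g$, let $r$ be the least even integer that is at least $g/16$,
and put $\Lambda=2^{\eps r/2}$. Then $\eps r/2\ge9k/4$, so $\Lambda\ge4^kg$. It
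follows that
\begin{equation}\label{params}
r\ge6/\eps,\qquad14r<g,\qquad\Lambda\ge8K^2/\eps .
\end{equation}

\begin{definition}
A family $(b_x)_{x\in F}$ is \textbf{redundant} if
$\nu(F)-\nu(F\setminus S)>\eps|S|$ for every non-empty $S\subseteq F$.
\end{definition}

Note that $\nu(F)-\nu(F\setminus S)$ is the dimension of the space of
restrictions to $S$ of the relations on $F$.

\begin{lemma}\label{sparse}
Let $(b_x)_{x\in F}$ be a redundant family in $\R^V$, in which every vector has
at most two non-zero coordinates and every non-zero relation has size greater
than $7r$. Let $w\in V$. Then at most $4|F|/\Lambda$ of the vectors have fewer
than two non-zero coordinates outside $w$.
\end{lemma}

\begin{proof}
We may assume that $F$ is non-empty. Let $V'$ be the set of coordinates, other
than $w$, that are used by some vector. Every vector occurs in a relation, so
each such coordinate is used at least twice, and $|V'|\le|F|$. Call a vector an
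\emph{edge} if it uses two coordinates in $V'$, and a \emph{stub} if it uses one.
The edges form a multigraph on $V'$.

\textbf{Step 1: A ball $U$ of radius at most $r$ contains at most $|U|+1$ edges
and stubs, of which at most two are stubs.}
Take a breadth-first spanning tree of $U$, and suppose that $U$ contains three
further edges or stubs. The tree paths from the centre to their ends form a tree
with $t\le6r$ edges and $t+1$ vertices. We then have $t+3\le7r$ vectors that use
at most $t+2$ coordinates, including $w$. They satisfy a non-zero relation, which
is a contradiction.

\textbf{Step 2: In a component with at least $r/2$ vertices, every ball of radius
$r$ has at least $\Lambda$ vertices.}
Let $U_i$ be the ball of radius $i$ about a given vertex, and, for $i<r$, let
$S_i$ be the set of vectors that use a coordinate in $U_i$. The restriction of a
relation to $S_i$ satisfies one linear equation for each coordinate in $U_i$.
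These equations have rank at least $|U_i|-1$, since the edges of a spanning tree
of $U_i$ are linearly independent. Redundancy therefore gives
\[
|S_i|-|U_i|+1>\eps|S_i| .
\]
Hence $|S_i|\ge|U_i|$, and so $|S_i|\ge(1+\eps)|U_i|-1$. By Step 1,
$|U_{i+1}|\ge|S_i|-1$. Thus
\[
|U_{i+1}|-2/\eps\ge(1+\eps)\big(|U_i|-2/\eps\big).
\]
Since $|U_{r/2}|\ge r/2\ge3/\eps$, we get $|U_r|\ge(1+\eps)^{r/2}\ge\Lambda$.

\textbf{Step 3: We count the vectors that are not edges.}
Call the components in Step 2 \emph{large}. Each vertex is within distance $r$ of
at most two stubs, so the large components contain at most $2|V'|/\Lambda$ stubs.

A \emph{small part} is either the set of edges and stubs in a component that is
not large, or a single vector that uses no coordinate in $V'$. By Step 1, a small
part $S$ has at most $r$ vectors, at most two of which are not edges. Choose a
relation $c$ that is non-zero on $S$. Then $\sum_{x\in S}c_xb_x$ vanishes on
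$V'$, and it is non-zero because $|S|\le7r$. Hence it is a non-zero multiple of
the basis vector at $w$. Two small parts would give a non-zero relation of size
at most $2r$, so there is at most one. It cannot be the whole of $F$, as $F$ has
a non-zero relation. Hence there is a large component, and $|V'|\ge\Lambda$.
Altogether, at most $2+2|V'|/\Lambda\le4|F|/\Lambda$ vectors are not edges.
\end{proof}

\subsection{Cutting along a Colour}

\begin{proposition}\label{colourprop}
Let $F\subseteq\Omega$, and let $(b_x)_{x\in F}$ be vectors in $\R^V$ with
exactly two non-zero coordinates each. Suppose that every relation among the
$b_x$ is also a relation among the $f_x$. Then
\[
\nu(F)\le\Phi(F),\qquad\text{where}\quad
\Phi(F)=2\eps|F|-\frac{\eps\,\kappa(F)}K .
\]
\end{proposition}

\begin{proof}
We view $F$ as the edge set of a multigraph on the coordinates that it uses, and
argue by induction on $|F|$. The case $F=\emptyset$ is clear.

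\textbf{Step 1: We may assume that $F$ is redundant and connected.}
If $\nu(F)\le\nu(F\setminus S)+\eps|S|$ for some non-empty $S$, then we are done
by induction, since $\Phi(F\setminus S)+\eps|S|\le\Phi(F)$ by
Lemma~\ref{colours}. If $F$ is disconnected, then we are also done, since $\nu$
is additive over the components and $\kappa$ is subadditive.

\textbf{Step 2: We choose a cut.}
Fix a vertex $w$. For each colour $A$ that meets $F$, let $R_A$ be the set of
vertices that can be reached from $w$ along edges of $F\setminus A$. Choose such
an $A$ for which $R=R_A$ is as large as possible. Partition $F$ into three sets:
\begin{itemize}
\item $F_0$, the edges in $A$ that have an end in $R$;
\item $F_1$, the edges outside $A$ that have an end, and hence both ends, in $R$;
\item $F_2$, the edges that have no end in $R$.
\end{itemize}
The set $F_0$ is non-empty, because $F$ is connected and meets $A$. Since $F_1$
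and $F_2$ use disjoint sets of coordinates, we have
\begin{equation}\label{split}
\nu(F)\le\nu(F_1)+\nu(F_2)+|F_0| .
\end{equation}

\textbf{Step 3: Many colours meet $F_2$.}
Take the quotient of $\R^V$ by the span of the $b_x$ with $x\in F\setminus A$. It
is a direct sum of spaces of dimension at most one, indexed by the components of
the graph $(V,F\setminus A)$. We use these components as coordinates, a summand
of dimension zero giving a coordinate that is always zero. The image $\bar b_x$
of each $x\in F\cap A$ then has at most two non-zero coordinates, and if
$x\in F_0$, it has at most one outside the coordinate $R$.

The relations among the $\bar b_x$ are exactly the restrictions to $F\cap A$ of
the relations on $F$. Hence this family is redundant, and, by
Lemma~\ref{colours}, its non-zero relations have size at least $g>7r$.
Lemma~\ref{sparse} gives $|F_0|\le4|F\cap A|/\Lambda$. By \eqref{params},
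\[
|F_2\cap A|\ge(\Lambda/4-1)|F_0|\ge K^2|F_0|/\eps ,
\]
and so, by the second part of Lemma~\ref{colours},
\begin{equation}\label{far}
\kappa(F_2)\ge K|F_0|/\eps .
\end{equation}

\textbf{Step 4: Every colour that meets $F$ also meets $F_0\cup F_1$.}
Since $F_2$ is non-empty and $F$ is connected, some edge of $F_0$ leaves $R$. If
a colour $A'$ met $F$ but not $F_0\cup F_1$, then $R_{A'}$ would contain $R$
together with the other end of this edge, contrary to the choice of $A$. Hence
\begin{equation}\label{near}
\kappa(F_1)\ge\kappa(F)-K|F_0| .
\end{equation}

Finally, we apply the induction hypothesis to $F_1$ and $F_2$. By \eqref{split},
\eqref{far} and \eqref{near},
\[
\nu(F)\le2\eps\big(|F|-|F_0|\big)
-\frac\eps K\Big(\kappa(F)-K|F_0|+\frac{K|F_0|}\eps\Big)+|F_0|
=\Phi(F)-\eps|F_0| .\qedhere
\]
\end{proof}

\subsection{Counting the Gates}

\begin{proof}[Proof of Theorem~\ref{lowerthm}]
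We may assume that $n\ge k$, since otherwise the bounds are not positive. Take a
linear circuit for $W_{k,l}^\top$. No $f_x$ is a multiple of an input, and, by
Lemma~\ref{colours}, any three of them are linearly independent. After rescaling,
we can therefore choose distinct gates that compute the $f_x$, for $x\in\Omega$,
and none of these gates has both of its arguments among them. Let $V$ be the set
of all other nodes, including the inputs, and let $\ell_u$ be the linear form
that is computed at $u\in V$.

For $x\in\Omega$, let $b_x\in\R^V$ record the scalars with which the gate for $x$
uses the nodes in $V$. It has at most two non-zero coordinates, and
\[
\sum_{u\in V}b_x(u)\,\ell_u=f_x\qquad\text{or}\qquad
\sum_{u\in V}b_x(u)\,\ell_u=f_x-\mu f_{x'} ,
\]
where $\mu\in\R$ and the gate for $x'$ precedes the gate for $x$. Hence a
non-zero relation among the $b_x$ gives a relation among the $f_x$ of at most
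twice the size. The latter is non-zero, since the coefficient of the last gate in
the support is unchanged. Every non-zero relation among the $b_x$ therefore has
size at least $g/2>7r$. Let $\Omega_2$ be the set of $x$ for which $b_x$ has two
non-zero coordinates. For these, the first alternative holds, so
Proposition~\ref{colourprop} applies to every subset of $\Omega_2$.

In what follows, $\nu$ refers to the vectors $b_x$. Starting from $\Omega$,
repeatedly remove a non-empty set $S$ whose removal lowers $\nu$ by at most
$\eps|S|$. This leaves a redundant, possibly empty, set $F$ with
$\nu(\Omega)\le\nu(F)+\eps|\Omega\setminus F|$. By Lemma~\ref{sparse}, with any
choice of $w$, we have $|F\setminus\Omega_2|\le4|F|/\Lambda\le\eps|F|$. By
Proposition~\ref{colourprop}, we have $\nu(F\cap\Omega_2)\le2\eps|F|$. Hence
\[
|\Omega|-|V|\le\nu(\Omega)\le3\eps|\Omega|=\eta|\Omega| .
\]
Since $|\Omega|\ge n^k-\binom k2n^{k-1}$, the number of gates is
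\[
|\Omega|+|V|-n^l\ \ge\ (2-\eta)|\Omega|-n^l\ \ge\
(2-\eta)n^k-(k^2-k+1)n^{k-1}.
\]
The matrix $W_{k,l}$ has no zero column. By the second part of
Lemma~\ref{standard}, every linear circuit for it exceeds this bound by at least
$n^k-n^l\ge n^k-n^{k-1}$ gates. Since $k^2-k+2\le k^2$, the first part of
Lemma~\ref{standard} now gives both inequalities.
\end{proof}

\section{Conclusion}\label{conclusion}

We have determined how far the diagrammatic algorithm can be improved for
permutation equivariant layers that change the order of a tensor. However many
diagrams a weight matrix contains, three operations per input entry are
asymptotically enough to lower the order, and two operations per output entry are
enough to raise it. No smaller constants work for all orders.

Three questions remain open. First, we have not found the exact constant for each
individual pair $(k,l)$. Our bounds are exponentially close when $l/k$ is bounded
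away from $1/2$ from above, but Remark~\ref{pairs} shows that the constant can be
close to $2$ when $l$ is small. Second, we have not treated $k=l$, where the $k!$
permutation diagrams do not factor through any axis sum. Finally,
Theorem~\ref{upper} needs $n$ to be doubly exponential in $l\log l$, and it would
be valuable to know whether a bounded cost per entry can be reached at the sizes
that occur in applications.

\end{document}
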